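# WHICH BREAKS CAN BE ESTIMATED ONE AT A TIME?

Claude

*Autonomous unpublished manuscript*

Bai (1997) showed that a one-break least-squares fit dates one of several mean shifts at rate $T$. We ask how far this result extends. Consider regressions with an intercept, Lipschitz deterministic regressors, short-memory errors, and breaks of a known shape that is Lipschitz after the break date. For each number $m\ge2$ of breaks, either the estimator is $T$-consistent whenever one break dominates, or it is inconsistent on an open set of configurations. With break fractions unrestricted in $(0,1)$, the first alternative holds for all $m$ only in Bai's own model. Two breaks defeat every continuous shape, and three defeat level shifts around a linear trend. There is more freedom in the weighting. For mean shifts with stationary errors of known covariance, the expected generalized least-squares criterion is minimized at a true break, for all sample sizes and all nonconstant means, if and only if the autocovariance function is convex. With Gaussian errors, regimes of length proportional to $T$, and a dominating break, convexity gives $T$ consistency however slowly the autocovariances decay. With antipersistent fractional errors, the estimator is inconsistent for some pair of breaks.

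## 1. INTRODUCTION

Economic series often break more than once, and the number of breaks is rarely known in advance. A convenient response is to fit a single break, split the sample there, and repeat. This is legitimate only if the misspecified one-break fit points to a true break. Bai (1997) proved that it does for shifts in the mean of a linear process. He also proved that the dating error is $O_p(1)$, as in a correctly specified model.

Applications depart from this setting in several ways. The regression may contain a trend, a break may take time to have its full effect, or serial correlation may suggest using the Gaussian likelihood. This paper asks which of these changes the result survives.

Consistency for mean shifts goes back to Vostrikova (1981) and Venkatraman (1992), and in econometrics to Chong (1995) and Bai and Perron (1998). Fryzlewicz (2014) considered short regimes, and Tayanagi and Kurozumi (2023) derived in-fill limits. The method is known to fail for changes in the slope of a continuous trend (Yang, 2017; Baranowski, Chen, and Fryzlewicz, 2019). The latter authors and Fryzlewicz (2026) modify the search. In signal processing, Tropp (2004) gave the condition under which a greedy fit selects a true component of a noiseless signal, and Elvira, Gribonval, Soussen, and Herzet (2021) studied continuously indexed components. These papers supply a criterion and examples on both sides of it. We know of no earlier classification over break shapes, regressors, or error covariances.

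Our first finding is that consistency and $T$ consistency cannot be separated in the class of models studied here. If the one-break estimator is consistent for all configurations of $m\ge2$ breaks, it is $T$-consistent whenever one break dominates. The second is that only one model in the class has this property for every $m$: an abrupt shift with no regressor other than the intercept. The third is an exact criterion for generalized least squares (GLS): the absolute autocorrelations of the differenced errors, summed over positive lags, must not exceed $1/2$. For stationary errors this means a convex autocovariance function.

All results concern the first split, which the sequential method keeps at later stages. We do not study whether repartition can repair a false first split.

Section 2 sets out the model. Section 3 relates consistency to the rate, and Section 4 classifies shapes and regressors. Section 5 gives the criterion for GLS, and Section 6 its large-sample theory. Section 7 is a summary. The longer proofs are in the Appendix.

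## 2. THE MODEL

The observations are

$$Y_t=x(t/T)'\beta+\sum_{j=1}^m\delta_j\,g\!\left(\frac{t-k_j^0}{T}\right)+X_t,\qquad t=1,\dots,T,\tag{1}$$

where $k_j^0=[T\tau_j]$, $0<\tau_1<\dots<\tau_m<1$, and $\delta_j\ne0$. We call $(\tau_j,\delta_j)_{j\le m}$ a *configuration*. The regressors $x$ and the shape $g$ are known. Write $g_\tau(s)=g(s-\tau)$ for $s\in[0,1]$.

**Assumption A1.** $EX_t=0$, and there is a $C<\infty$ such that $E(\sum a_tX_t)^2\le C\sum a_t^2$ for all finite sums.

**Assumption A2.** The components of $x$ are Lipschitz on $[0,1]$ and linearly independent, and the first equals 1. The function $g$ vanishes on $(-\infty,0]$ and is Lipschitz on $(0,1]$.

**Assumption A3.** For distinct $\tau,\tau'\in(0,1)$, the functions $g_\tau$, $g_{\tau'}$, and the components of $x$ are linearly independent in $L^2[0,1]$.

Assumption A1 holds for the linear processes of Bai (1997), whose spectral densities are bounded. Let $\kappa=g(0+)$ be the immediate effect of a break. When $\kappa\ne0$, A3 follows from A2.

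Bai's model has $x=1$ and $g(s)=1\{s>0\}$. Taking $x(s)=(1,s)'$ gives the crash model of Perron (1989). Other admissible shapes include a change of slope, a linear transition, and exponential adjustment with or without an initial jump.

Let $S_T(k)$ be the sum of squared residuals from regressing $Y_t$ on $x(t/T)$ and $g((t-k)/T)$. Let $\hat k$ be any minimizer over $1\le k<T$, and let $\hat\tau=\hat k/T$.

To describe the limiting criterion, let $\Pi$ be the projection in $L^2[0,1]$ on the span $\mathcal N$ of the components of $x$, and put

$$h_\tau=(I-\Pi)g_\tau,\qquad w(\tau)=\|h_\tau\|,\qquad u_\tau=h_\tau/w(\tau),$$

$$f=\sum_j\delta_jh_{\tau_j},\qquad V(\tau)=\langle f,u_\tau\rangle .$$

**LEMMA 1.** *Let $\bar S_T$ be the sum of squared residuals when no break is fitted. Under A1–A3, $T^{-1}\{\bar S_T-S_T([T\tau])\}$ converges in probability to $V(\tau)^2$, uniformly on compact subsets of $(0,1)$.*

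Break $i$ *dominates* if $|V(\tau_i)|>|V(\tau_j)|$ for all $j\ne i$. In Bai's model this is his Assumption A6.

## 3. CONSISTENCY IMPLIES T CONSISTENCY

The definition and the two lemmas that follow apply to any family of unit vectors $u_\tau$ in a Hilbert space.

**Property P($m$).** For all indices $\tau_1,\dots,\tau_m$, not necessarily distinct, and every $f$ in the span of $u_{\tau_1},\dots,u_{\tau_m}$, the function $V(\tau)=\langle f,u_\tau\rangle$ satisfies

$$\sup_\tau|V(\tau)|=\max_j|V(\tau_j)|.$$

This is the nonstrict form of Tropp's (2004) exact recovery condition, imposed on all supports of size at most $m$. It does not mention the sharpness of the maximum. Sharpness follows nevertheless, because the property also applies to neighboring signals.

**LEMMA 2.** *Suppose P($m$) holds, and let $f$ be as in its statement. Suppose $\Delta=V(\tau_i)-\max_{j\ne i}|V(\tau_j)|>0$, where an empty maximum is zero. Then, for all $\tau$ and $\sigma=\pm1$,*

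$$V(\tau_i)-\sigma V(\tau)\ge\frac\Delta4\,\|u_{\tau_i}-\sigma u_\tau\|^2.\tag{2}$$

**Proof.** Let $\tilde V$ correspond to $f-(\Delta/2)u_{\tau_i}$. For $j\ne i$,

$$|\tilde V(\tau_j)|\le|V(\tau_j)|+\Delta/2\le V(\tau_i)-\Delta/2=\tilde V(\tau_i).$$

So P($m$) gives $\sigma\tilde V(\tau)\le\tilde V(\tau_i)$. This reads $V(\tau_i)-\sigma V(\tau)\ge(\Delta/2)(1-\sigma\langle u_{\tau_i},u_\tau\rangle)$, which is (2). ■

The criterion is therefore as sharply peaked, up to a constant, as it would be with a single break. The next lemma shows that the peak cannot be smooth everywhere.

**LEMMA 3.** *(a) Under P(2), the squared distance $D(\tau,\tau')=\|u_\tau-u_{\tau'}\|^2$ satisfies the triangle inequality.*

*(b) If a nonnegative function $D$ satisfies the triangle inequality on an interval, and $D(\tau,\tau')\le C|\tau-\tau'|^b$ there for some $b>1$, then $D$ vanishes there.*

**Proof.** For (a), apply P(2) to $f=u_\tau+u_{\tau'}$. For every $\tau^*$,

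$$\langle u_\tau,u_{\tau^*}\rangle+\langle u_{\tau^*},u_{\tau'}\rangle\le1+\langle u_\tau,u_{\tau'}\rangle,$$

which is the assertion. For (b), divide $[\tau,\tau']$ into $n$ equal parts. Then $D(\tau,\tau')\le Cn^{1-b}|\tau-\tau'|^b$, which tends to zero. ■

**LEMMA 4.** *Under A2 and A3, P(2) implies $\kappa\ne0$.*

**Proof.** If $\kappa=0$, then $g$ is Lipschitz on $(-\infty,1]$, so $\tau\mapsto u_\tau$ is Lipschitz on $[1/3,2/3]$. By Lemma 3, P(2) would make it constant there, contrary to A3. ■

**PROPOSITION 1.** *Let A1–A3 hold and let $m\ge2$.*

*(a) If P($m$) holds, then $\hat k-k_i^0=O_p(1)$ for every configuration of $m$ breaks in which break $i$ dominates.*

*(b) If P($m$) fails, there is a nonempty open set of configurations of $m$ breaks, each with a dominating break, on which $\hat\tau$ is inconsistent. For each of them there is an $\epsilon>0$ such that*

$$P\big(\min_j|\hat\tau-\tau_j|\le\epsilon\big)\to0.\tag{3}$$

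Thus no model in the class is always consistent but converges at a slower rate under dominance. Lemma 4 also extends the known failure for slope changes to every continuous shape in the class.

**COROLLARY 1.** *Under A1–A3, if $\kappa=0$, then case (b) holds for every $m\ge2$, whatever the regressors.*

## 4. OTHER SHAPES AND OTHER REGRESSORS

An immediate jump is necessary. The next result shows that it is far from sufficient.

**PROPOSITION 2.** *Under A2 and A3, P($m$) holds for every $m$ if and only if $g$ is constant on $(0,1]$ and $x$ consists of the intercept alone. In every other model with $\kappa\ne0$, and for every $\theta>0$, there is a configuration with*

$$\max_j|V(\tau_j)|<\theta\,\sup_\tau|V(\tau)|.\tag{4}$$

By Proposition 1, Bai's model is the only one in the class in which his theorem holds for an arbitrary number of breaks. Inequality (4) says that the variation explained at any true date can be an arbitrarily small fraction of that explained at a false one.

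The construction is easiest to see with a linear trend. A fine staircase of level shifts resembles a trend, and the regression absorbs it. Now make one step of the staircase much longer than the others. Relative to the fitted trend, this flat stretch looks like a downward shift, and the estimator dates that shift inside the stretch.

A few breaks can be enough.

**Example.** Let $x(s)=(1,s)'$ and $g(s)=1\{s>0\}$. Take shifts of sizes 3, 2, 2 at the fractions 0.4, 0.6, 0.8, and let $\mu(s)$ be the resulting step function. Its projection on $\mathcal N$ is $3+9.12(s-\frac12)$. With $p=\tau(1-\tau)$,

$$w(\tau)^2=p(1-3p),\qquad w(\tau)V(\tau)=\int_\tau^1\{\mu(s)-3\}\,ds-4.56\,p.$$

| $\tau$ | 0.2 (no break) | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| $wV$ | −0.1296 | 0.1056 | 0.1056 | 0.0704 |
| $w^2$ | 0.0832 | 0.0672 | 0.0672 | 0.0832 |
| $V^2$ | 0.202 | 0.166 | 0.166 | 0.060 |

The middle of the first regime beats all three true dates. Hence P(3) fails in the crash model.

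In general, the configurations behind Proposition 2 may contain many breaks, some close together or near the ends of the sample. Their number cannot be bounded uniformly over models.

**PROPOSITION 3.** *For every $m$ there is a smooth nonconstant function $x_2$ such that the model with $g(s)=1\{s>0\}$ and $x=(1,x_2)'$ satisfies P($m$).*

In such a model the estimator is $T$-consistent for every configuration of $m\ge2$ breaks with a dominating break. It is inconsistent for some configurations with more breaks.

## 5. GENERALIZED LEAST SQUARES

We now keep the mean-shift model

$$Y_t=\mu+\sum_{j=1}^m\delta_j1\{t>k_j^0\}+X_t\tag{5}$$

and change the criterion. In this section the dates are arbitrary distinct integers in $\{1,\dots,n\}$, where $n=T-1$ and $m\ge1$. Assumption A1 is replaced by the following.

**Assumption B1.** The differences $X_{t+1}-X_t$ are weakly stationary with mean zero and known autocovariances $\omega(h)$. The matrix $\Omega_n=(\omega(k-l))_{k,l\le n}$ is nonsingular for every $n$.

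This covers stationary and integrated errors. Let $Z_k=Y_{k+1}-Y_k$ and $K=\Omega_n^{-1}$. Give $\mathbb R^n$ the inner product $\langle v,y\rangle=v'Ky$, and let $e_k$ be the coordinate vectors. The GLS estimator $\hat k$ minimizes

$$S_T(k)=\min_\delta\|Z-\delta e_k\|^2 .$$

When the errors have a nonsingular covariance matrix, this is the usual GLS criterion in levels, because concentrating out the intercept is equivalent to differencing. With Gaussian errors, $\hat k$ then maximizes the one-break likelihood.

Let $f=EZ$, so that $f_k\ne0$ exactly at the true dates. Put

$$w_k=K_{kk}^{1/2},\qquad u_k=e_k/w_k,\qquad V_T(k)=\langle f,u_k\rangle.$$

Then $S_T(k)=\|Z\|^2-\langle Z,u_k\rangle^2$. For any $v$, the variance of $\langle Z,v\rangle$ is $\|v\|^2$. Hence $ES_T(k)$ is a constant minus $V_T(k)^2$.

**PROPOSITION 4.** *Under B1, the following are equivalent.*

*(i) For all $T$ and all dates and sizes in (5), every minimizer of $ES_T(k)$ is a true date.*

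*(ii) For all $T$ and all dates and sizes in (5), some minimizer of $ES_T(k)$ is a true date.*

*(iii) $\sum_{h\ge1}|\omega(h)|\le\omega(0)/2$.*

*If $X_t$ is itself weakly stationary with autocovariances $\gamma(h)$, these are equivalent to*

$$\gamma(h-1)-2\gamma(h)+\gamma(h+1)\ge0\quad\text{for all }h\ge1.\tag{6}$$

The proof must control the weights $w_k$, which have no closed form in general. We use the following bound. Set $K_{kl}=0$ when $k$ or $l$ lies outside $\{1,\dots,n\}$, and set $w_k=0$ for such $k$. For a finitely supported sequence $v$, write $\hat v(\lambda)=\sum_tv_te^{it\lambda}$.

**LEMMA 5.** *Suppose the differences have spectral density $\phi/(2\pi)$, with $\phi>0$ almost everywhere. Then*

$$v'Kv\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat v|^2}{\phi}\,d\lambda.$$

*Equality requires $\hat v=\phi\hat y$ almost everywhere, where $y=Kv$.*

**Proof.** We have $v'Kv=v'y=y'\Omega_ny$. By Parseval's identity, the right side minus the left equals $(2\pi)^{-1}\int|\hat v-\phi\hat y|^2/\phi$. ■

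**Proof of Proposition 4.** Since $w_lV_T(l)=(Kf)_l$,

$$f_k=\sum_{l=1}^n\omega(k-l)\,w_lV_T(l).\tag{7}$$

Clearly (i) implies (ii).

*(ii) implies (iii).* We first show that, for all $n$ and $1\le k\le n$,

$$\sum_{l\ne k}|\omega(k-l)|\,w_l\le\omega(0)w_k.\tag{8}$$

Suppose (8) fails at $k$. Prescribe $V_T(l)=-\operatorname{sign}\omega(k-l)$ for $l\ne k$. Let $V_T(k)$ be the ratio of the left side of (8) to the right, which exceeds 1. Define $f\ne0$ by (7). Then $k$ is the only maximizer of $|V_T|$, yet $f_k=0$. This contradicts (ii).

Now divide (8) by $w_k$, sum over $k$, and use $w_l/w_k+w_k/w_l\ge2$. This gives

$$2\sum_{h=1}^{n-1}(1-h/n)|\omega(h)|\le\omega(0).\tag{9}$$

Letting $n\to\infty$ proves (iii).

*(iii) implies (i).* It suffices to prove (8) with strict inequality, for then (7) gives $f_k\ne0$ at every maximizer $k$ of $|V_T|$.

For $h\ne0$ put $q_h=|\omega(h)|$ and $s_h=\operatorname{sign}\omega(h)$. Let $Q=\sum_{h\ne0}q_h\le\omega(0)$. The case $Q=0$ is immediate, so assume $Q>0$. The function $\phi(\lambda)=\sum_h\omega(h)e^{ih\lambda}$ can be written as

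$$\phi(\lambda)=\omega(0)-Q+\frac12\sum_{h\ne0}q_h|1+s_he^{ih\lambda}|^2,\tag{10}$$

so it is positive almost everywhere.

Apply Lemma 5 to $e_k$ and to each $e_k+s_he_{k+h}$, and add the inequalities with the weights in (10). The integrands add up to $\phi/\phi=1$. Therefore

$$\{\omega(0)-Q\}w_k^2+\frac12\sum_{h\ne0}q_h(w_k^2+w_{k+h}^2)+\sum_{h\ne0}\omega(h)K_{k,k+h}\le1.$$

Because $K\Omega_n=I$, the last sum equals $1-\omega(0)w_k^2$. The inequality reduces to

$$\sum_{h\ne0}q_hw_{k+h}^2\le Qw_k^2.\tag{11}$$

Let $Q_k$ be the sum of the $q_h$ with $1\le k+h\le n$. The Cauchy–Schwarz inequality and (11) give

$$\sum_{h\ne0}q_hw_{k+h}\le\Big(Q_k\sum_{h\ne0}q_hw_{k+h}^2\Big)^{1/2}\le Qw_k\le\omega(0)w_k.$$

We check that the middle inequality is strict. If infinitely many $q_h$ are positive, then $Q_k<Q$. Otherwise let $H$ be the largest lag with $q_H>0$. For nonzero $y$, the extreme frequencies of the trigonometric polynomial $\phi\hat y$ differ by at least $2H$. For $v=e_k+s_He_{k+H}$, those of $\hat v$ differ by $H$. So Lemma 5 is strict for this $v$, and (11) is strict. In both cases (8) is strict.

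*The stationary case.* Here $\omega(h)=2\gamma(h)-\gamma(h-1)-\gamma(h+1)$, so

$$\sum_{|h|\le H}\omega(h)=2\{\gamma(H)-\gamma(H+1)\}.$$

Under either (iii) or (6) this sequence converges. Its limit is zero because $\gamma$ is bounded. Thus $\omega(0)=-2\sum_{h\ge1}\omega(h)$. Given this identity, (iii) holds exactly when $\omega(h)\le0$ for all $h\ge1$, which is (6). ■

The derivation of (11) adapts two facts about electrical networks, Rayleigh's monotonicity principle and the identity of Foster (1949). A related inequality is studied as nonnegative resistance curvature by Devriendt and Lambiotte (2022). Diagonal dominance conditions like (8) also arise for lasso paths (Tibshirani and Taylor, 2011).

The criterion is easy to apply. A stationary AR(1) or MA(1) error passes exactly when its first autocorrelation is nonnegative. Any autocovariance function that takes a negative value and tends to zero fails. If the differences are AR(1) with coefficient $a$, the condition is $|a|\le1/3$. Failure can occur in very small samples: for AR(1) errors with coefficient $-1/2$, inequality (9) is violated at $T=4$.

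Proposition 4 is about exact dates. Its counterexamples may have adjacent breaks, and they do not by themselves imply inconsistency of $\hat\tau$. We turn to large samples next.

## 6. LONG MEMORY AND ANTIPERSISTENCE

Let $J(l)$ be the central diagonal entry of $\Omega_{2l-1}^{-1}$. It is the precision of the GLS estimator of a shift at a known date, based on $l$ observations on each side.

**LEMMA 6.** *If B1 holds and $X_t$ is weakly stationary, then $J(l)\ge c_0\log^2(2l+1)/\gamma(0)$, where $c_0>0$ is an absolute constant.*

No decay of $\gamma$ is needed. The proof uses the harmonic weights by which a jump is recovered from a conjugate Fourier series (Lukács, 1920).

**PROPOSITION 5.** *In model (5), let $X_t$ be stationary and Gaussian, with $\gamma(1)<\gamma(0)$, and let (6) hold. Suppose every regime has at least $\eta T$ observations, where $\eta>0$, and*

$$\max_{j\ne i}|V_T(k_j^0)|\le(1-\theta)|V_T(k_i^0)|\tag{12}$$

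*for some $\theta\in(0,1]$. There is a $c>0$, depending only on $\eta$, such that the GLS estimator satisfies*

$$P(|\hat k-k_i^0|=l)\le4\exp\{-c\,\theta^2\delta_i^2J(l)\}\quad\text{for all }l\ge1.$$

*In particular, if $\eta$, $\theta$, $\delta_i$, and $\gamma$ are fixed, then $\hat k-k_i^0=O_p(1)$ and each of its moments is bounded in $T$.*

The last assertion follows from Lemma 6. Condition (12) is the dominance condition for GLS. The proof shows that it holds, for instance, when $|\delta_i|$ is a large enough multiple of the other shifts. The multiple depends only on $\eta$.

In the opposite direction, errors with little power at low frequencies make an abrupt break behave like a gradual one.

**PROPOSITION 6.** *Let $X_t$ be weakly stationary with spectral density between two positive multiples of $|\lambda|^{-2d}$ on $[-\pi,\pi]$, where $-1/2<d<0$. Then there are two fixed break fractions and sizes for which the GLS estimator satisfies (3), for some $\epsilon>0$, along a subsequence of sample sizes. Condition (12) holds along that subsequence with a fixed $\theta>0$.*

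**COROLLARY 2.** *Let $(1-L)^dX_t$ be Gaussian white noise, with $X_t$ stationary and $|d|<1/2$ known. If $d\ge0$, the one-break maximum likelihood estimator is $T$-consistent for every fixed configuration that satisfies (12) with a fixed $\theta>0$ for large $T$. If $d<0$, it is inconsistent for some configuration of two breaks.*

**Proof.** The autocovariances obey $\gamma(h+1)=\gamma(h)(h+d)/(h+1-d)$ (Hosking, 1981). For $d\ge0$ they are nonnegative and nonincreasing. Hence

$$\gamma(h)-\gamma(h+1)=\frac{(1-2d)\gamma(h)}{h+1-d}$$

is nonincreasing, which is (6), and Proposition 5 applies. For $d<0$ the spectral density is proportional to $|1-e^{i\lambda}|^{-2d}$, and Proposition 6 applies. ■

## 7. SUMMARY

Among Lipschitz shapes and regressors with an intercept, consistency of the one-break fit for all configurations of $m\ge2$ breaks forces $T$ consistency under dominance. Only the pure mean-shift model has this property for every number of breaks. Within that model, GLS with stationary errors always selects a true date in expectation exactly when the autocovariances are convex. In the Gaussian fractional family, ordinary least squares corresponds to $d=0$, which is the boundary between $T$ consistency and inconsistency.

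## REFERENCES

Bai, J. (1997) Estimating multiple breaks one at a time. *Econometric Theory* 13, 315–352.

Bai, J. & P. Perron (1998) Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

Baranowski, R., Y. Chen, & P. Fryzlewicz (2019) Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society, Series B* 81, 649–672.

Chong, T.T.-L. (1995) Partial parameter consistency in a misspecified structural change model. *Economics Letters* 49, 351–357.

Devriendt, K. & R. Lambiotte (2022) Discrete curvature on graphs from the effective resistance. *Journal of Physics: Complexity* 3, 025008.

Elvira, C., R. Gribonval, C. Soussen, & C. Herzet (2021) When does OMP achieve exact recovery with continuous dictionaries? *Applied and Computational Harmonic Analysis* 51, 374–413.

Foster, R.M. (1949) The average impedance of an electrical network. In *Reissner Anniversary Volume: Contributions to Applied Mechanics*, pp. 333–340. Ann Arbor: Edwards.

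Fryzlewicz, P. (2014) Wild binary segmentation for multiple change-point detection. *Annals of Statistics* 42, 2243–2281.

Fryzlewicz, P. (2026) LABS: Extending the Scope of Binary Segmentation via a Look-Ahead Device. arXiv:2608.21122.

Hosking, J.R.M. (1981) Fractional differencing. *Biometrika* 68, 165–176.

Lukács, F. (1920) Über die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. *Journal für die reine und angewandte Mathematik* 150, 107–112.

Perron, P. (1989) The great crash, the oil price shock, and the unit root hypothesis. *Econometrica* 57, 1361–1401.

Tayanagi, T. & E. Kurozumi (2023) In-fill asymptotic distribution of the change point estimator when estimating breaks one at a time. *Journal of Time Series Econometrics*, doi:10.1515/jtse-2022-0013.

Tibshirani, R.J. & J. Taylor (2011) The solution path of the generalized lasso. *Annals of Statistics* 39, 1335–1371.

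Tropp, J.A. (2004) Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory* 50, 2231–2242.

Venkatraman, E.S. (1992) Consistency Results in Multiple Change-Point Problems. Ph.D. Thesis, Stanford University.

Vostrikova, L.Yu. (1981) Detecting "disorder" in multidimensional random processes. *Soviet Mathematics Doklady* 24, 55–59.

Yang, J. (2017) Consistency of trend break point estimator with underspecified break number. *Econometrics* 5 (1), 4.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. An $O(\cdot)$ term in an identity between functions refers to the supremum norm.

We begin with facts about model (1). For $0\le\tau<\tau'\le1$, A2 gives $g_\tau-g_{\tau'}=\kappa1_{(\tau,\tau']}+O(\tau'-\tau)$. This function has $L^1$ norm $O(\tau'-\tau)$, and $x$ is bounded. So its projection is $O(\tau'-\tau)$, and

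$$h_\tau-h_{\tau'}=\kappa1_{(\tau,\tau']}+O(\tau'-\tau).\tag{A.1}$$

The $h_\tau$ are uniformly bounded. It follows that $w^2$ is Lipschitz and that $\tau\mapsto h_\tau$ is continuous in $L^2$.

Call an endpoint of $[0,1]$ *singular* if $h_\tau=0$ there. The endpoint 1 is always singular. Let $I_\eta$ be the set of points of $[0,1]$ at distance at least $\eta$ from every singular endpoint. By A3, $w$ is bounded away from zero on $I_\eta$.

Suppose $\kappa\ne0$ and $\tau$ is at a small distance $\ell$ from a singular endpoint. Let $\mathcal E$ be the interval between them. Then (A.1) gives

$$h_\tau=\pm\kappa1_{\mathcal E}+O(\ell),\qquad w(\tau)\ge|\kappa|\ell^{1/2}/2.\tag{A.2}$$

We also need a maximal inequality. A partial sum of length at most $r$ is a sum of dyadic blocks, at most one of each length. The Cauchy–Schwarz inequality and A1 therefore give the Rademacher–Menshov bound

$$E\max_{l\le r}\Big(\sum_{t=k+1}^{k+l}X_t\Big)^2\le Cr\log^2(2r).\tag{A.3}$$

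Summing over dyadic ranges of $l$ yields, uniformly in $k$,

$$P\Big(\sup_{l\ge M}\frac1l\Big|\sum_{t=k+1}^{k+l}X_t\Big|>\alpha\Big)\le\frac{C\log^2(2M)}{\alpha^2M}.\tag{A.4}$$

Both bounds also hold with time reversed.

**Proof of Lemma 1.** Identify a vector in $\mathbb R^T$ with the step function that takes its $t$th entry on $((t-1)/T,t/T]$. Let $h_{T,k}$ be the residual from regressing $g((t-k)/T)$ on $x(t/T)$. Put $w_{T,k}=\|h_{T,k}\|$ and $u_{T,k}=h_{T,k}/w_{T,k}$, with $0/0=0$. Then

$$T^{-1}\{\bar S_T-S_T(k)\}=\langle Y,u_{T,k}\rangle^2.$$

The discretized regressors differ from $g_{k/T}$ and $x$ by $O(1/T)$. Hence, uniformly in $0\le k\le T$,

$$h_{T,k}=h_{k/T}+O(1/T).\tag{A.5}$$

By (A.1) and (A.5), $\sum_j\delta_jh_{T,k_j^0}-f$ has $L^1$ norm $O(1/T)$. Thus

$$\langle EY,u_{T,k}\rangle=V(k/T)+O(1/T)\quad\text{uniformly for }k/T\in I_\eta.\tag{A.6}$$

For the noise, put $\nu(k)=\langle X,h_{T,k}\rangle$. Again by (A.1) and (A.5),

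$$\nu(t-1)-\nu(t)=T^{-1}(\kappa X_t+\zeta_t),\tag{A.7}$$

where $\zeta_t$ is the inner product of $X$ with a nonrandom, uniformly bounded step function. By A1, $E\zeta_t^2\le C/T$. Since $\nu(T)=0$, (A.3) and (A.7) give $\max_k|\nu(k)|=o_p(1)$. Therefore

$$\max_{k/T\in I_\eta}|\langle Y,u_{T,k}\rangle-V(k/T)|=o_p(1),\tag{A.8}$$

and the lemma follows. ■

**Proof of Proposition 1.** (a) Since P($m$) implies P(2), Lemma 4 gives $\kappa\ne0$. Changing the sign of $Y$ if necessary, assume $V(\tau_i)>0$. Fix $\epsilon>0$.

First take $k/T\notin I_\eta$, at distance $\ell<\eta$ from a singular endpoint. Since $\ell\ge1/T$, (A.5) shows that (A.2) holds for $h_{T,k}$ and $w_{T,k}$ when $\eta$ is small. Consequently

$$|\langle Y,u_{T,k}\rangle|\le C\ell^{1/2}\Big(|\bar Y_{\mathcal E}|+T^{-1}\sum_t|Y_t|\Big),$$

where $\bar Y_{\mathcal E}$ is the mean of the observations between $k$ and the endpoint. By (A.4) with $M=1$, the maximum over $k$ of the term in parentheses is $O_p(1)$, with a bound free of $\eta$. On the other hand, $\langle Y,u_{T,k_i^0}\rangle\to V(\tau_i)$ in probability. We can therefore fix $\eta$ so that $\tau_i$ is interior to $I_\eta$ and $\limsup_T P(\hat\tau\notin I_\eta)\le\epsilon$.

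Next we show that, on $I_\eta$,

$$\|u_{\tau_i}-u_\tau\|^2\ge c|\tau-\tau_i|,\qquad\|u_{\tau_i}+u_\tau\|^2\ge c.\tag{A.9}$$

By (A.1) and the Lipschitz property of $w$ on $I_\eta$, the function $u_{\tau_i}-u_\tau$ equals $\pm\kappa/w(\tau_i)+O(|\tau-\tau_i|)$ between $\tau$ and $\tau_i$. This proves the first bound near $\tau_i$, where the second is clear. For $\tau\ne\tau_i$, the function $u_\tau$ is continuous at $s=\tau_i$ while $u_{\tau_i}$ jumps there, so $u_\tau\ne\pm u_{\tau_i}$. Compactness completes (A.9).

Lemma 2 now gives a $c_1>0$ with

$$V(\tau_i)-V(\tau)\ge c_1|\tau-\tau_i|,\qquad V(\tau_i)+V(\tau)\ge c_1\qquad(\tau\in I_\eta).\tag{A.10}$$

If $0\in I_\eta$, that point is covered by continuity. The second bound and (A.8) show that, with probability tending to 1, $\langle Y,u_{T,k_i^0}+u_{T,k}\rangle>0$ for all $k/T\in I_\eta$.

It remains to treat the difference. Let $k/T\in I_\eta$ and $l=|k-k_i^0|\ge M$. For large $M$, (A.6) and (A.10) give

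$$\langle EY,u_{T,k_i^0}-u_{T,k}\rangle\ge c_1l/(2T).$$

By (A.1) and (A.5), $|w_{T,k}-w_{T,k_i^0}|\le Cl/T$. Using (A.7), we obtain

$$|\langle X,u_{T,k_i^0}-u_{T,k}\rangle|\le\frac{Cl}T\Big(\frac1l\Big|\sum X_t\Big|+\frac1l\sum|\zeta_t|+|\nu(k_i^0)|\Big),$$

where the sums run over the $l$ observations between $k$ and $k_i^0$.

By (A.4), the first term in parentheses is uniformly small with probability at least $1-\epsilon$ when $M$ is large. The second is at most twice the corresponding average over the next dyadic length, with $\zeta_t=0$ outside the sample. Its maximum over $k$ thus has expectation $O(T^{-1/2}\log T)$. The third is $o_p(1)$.

So, with probability at least $1-\epsilon-o(1)$, we have $|\langle Y,u_{T,k}\rangle|<\langle Y,u_{T,k_i^0}\rangle$ for all these $k$. Hence $\limsup_T P(|\hat k-k_i^0|\ge M)\le2\epsilon$.

(b) There are $\tau_j$, coefficients $a_j$, and a point $\tau^*\in(0,1)$ such that $f=\sum a_ju_{\tau_j}$ satisfies $|V(\tau^*)|>\max_j|V(\tau_j)|$. This inequality persists under small perturbations, so we may take the $\tau_j$ distinct.

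Each $V(\tau_i)\pm V(\tau_j)$, $i\ne j$, is then a nonzero linear form in the $a$'s. Indeed, the coefficient of $a_i$ is $1\pm\langle u_{\tau_i},u_{\tau_j}\rangle$, which is nonzero by A3. A further perturbation makes all these forms and all the $a_j$ nonzero. Setting $\delta_j=a_j/w(\tau_j)$ gives a configuration with a dominating break, and all the stated conditions are open.

For each such configuration, choose $\epsilon$ so that the closed $\epsilon$-neighborhoods of the $\tau_j$ lie in $(0,1)$ and the maximum of $|V|$ on them is below $|V(\tau^*)|$. Lemma 1 gives (3). ■

**Proof of Proposition 2.** Suppose first that $g$ is constant on $(0,1]$ and $x=1$. Then $wV$ is linear between consecutive points of $\{0,\tau_1,\dots,\tau_m,1\}$ and vanishes at 0 and 1. The function $w$ is proportional to $\{\tau(1-\tau)\}^{1/2}$ and so is concave. The bound $|wV|\le w\max_j|V(\tau_j)|$ holds at the listed points, and hence everywhere. This is P($m$).

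Now consider any other model. If $\kappa=0$, Lemma 4 applies. Let $\kappa\ne0$. It suffices to prove (4), which we do in three steps.

*Step 1: a regressor that breaks can imitate.* Let $g'$ be the derivative of $g$ on $(0,1)$, extended by zero. Define

$$(AF)(s)=\kappa F(s)+\int_0^sg'(s-r)F(r)\,dr.$$

Then $A1_{(\tau,1]}=g_\tau$. Since $g'$ is bounded, the Neumann series for this Volterra operator converges, and $A^{-1}$ is $\kappa^{-1}I$ plus convolution with a bounded function. In particular, $A^{-1}$ maps Lipschitz functions to Lipschitz functions.

Suppose $A^{-1}\mathcal N$ contained only constants. Then $\mathcal N$ would be spanned by $A1=g_0$. As $1\in\mathcal N$, this is the excluded case. So there is a nonconstant Lipschitz function $z$ with $Az\in\mathcal N$. It has a nonzero derivative at some $\tau^*\in(0,1)$, and we rescale it so that $z'(\tau^*)=1$.

*Step 2: a signal with no break near $\tau^*$.* Let $G=(\tau^*-\epsilon,\tau^*+\epsilon)$. Let $\bar z$ be the mean of $z$ on $G$, and put $\psi=(z-\bar z)1_G$. As $\epsilon\to0$, we have $\psi(s)=s-\tau^*+o(\epsilon)$ uniformly on $G$. Thus

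$$\int\psi=0,\qquad\int|\psi|=O(\epsilon^2),\qquad\int_{\tau^*}^1\psi=\frac{\epsilon^2}2+o(\epsilon^2).\tag{A.11}$$

The function $\psi-z$ is constant on $G$. It is therefore an $L^2$ limit of finite combinations of the $1_{(\tau,1]}$ with $\tau\in(0,1)\setminus G$. Consequently

$$f^*=(I-\Pi)A(\psi-z)=(I-\Pi)A\psi$$

is an $L^2$ limit of finite combinations of the $h_\tau$ with $\tau\in(0,1)\setminus G$.

*Step 3: the criterion for $f^*$.* We have

$$\langle f^*,u_\tau\rangle=\int\psi(s)\Big\{\kappa u_\tau(s)+\int_0^1g'(r-s)u_\tau(r)\,dr\Big\}ds.$$

Between $s$ and $s'$, the inner integral changes by at most the $L^2(\mathbb R)$ norm of $g'(\cdot-s)-g'(\cdot-s')$. This bound is free of $\tau$ and tends to zero with $|s-s'|$. By (A.11),

$$\langle f^*,u_\tau\rangle=\kappa\int\psi u_\tau+o(\epsilon^2)\quad\text{uniformly in }\tau\in(0,1).$$

The function $u_{\tau^*}$ is $\{\kappa/w(\tau^*)\}1_{(\tau^*,1]}$ plus a Lipschitz function. Hence

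$$\langle f^*,u_{\tau^*}\rangle=\frac{\kappa^2\epsilon^2}{2w(\tau^*)}+o(\epsilon^2).$$

For $\tau\in I_\eta\setminus G$, the function $u_\tau$ is Lipschitz on $G$ with a constant $C_\eta$ that is free of $\tau$ and $\epsilon$. So $|\int\psi u_\tau|\le CC_\eta\epsilon^3$. For $\tau\notin I_\eta$ and small $\eta$ and $\epsilon$, (A.2) gives $|u_\tau|\le C\eta^{1/2}$ on $G$. So $|\int\psi u_\tau|\le C\eta^{1/2}\epsilon^2$. Letting $\epsilon\to0$ and then $\eta\to0$, we find

$$\sup_{\tau\notin G}|\langle f^*,u_\tau\rangle|=o(\epsilon^2).$$

Fix $\epsilon$ so that this supremum is less than $\theta|\langle f^*,u_{\tau^*}\rangle|$. Replace $f^*$ by a finite combination $f$ from Step 2. Each inner product changes by at most $\|f-f^*\|$, so (4) holds for a close enough approximation. ■

**Proof of Proposition 3.** Use the coordinate $y=\frac12\log\{\tau/(1-\tau)\}$. In Bai's model, the unit vectors $u_\tau^0$ have inner products $e^{-|y-y'|}$.

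Given a small $\epsilon>0$, choose a smooth, compactly supported function $\chi$ on $\mathbb R$ with

$$\tfrac12\int(\chi^2+\chi'^2)\,dy=1,\qquad|\chi|,\ |\chi'|,\ |\chi''|\le\epsilon.$$

A sufficiently low and wide bump has these properties. Define

$$x_2(\tau)=-\frac d{d\tau}\big[\{\tau(1-\tau)\}^{1/2}\chi(y(\tau))\big].$$

Then $x_2$ is smooth, has mean zero, and satisfies $\langle x_2,u_\tau^0\rangle=\chi(y)$. A change of variable and an integration by parts give

$$\|x_2\|^2=\tfrac12\int(\chi'-\chi\tanh y)^2dy=\tfrac12\int(\chi'^2+\chi^2)\,dy=1.$$

In the enlarged model, therefore, $u_\tau=(u_\tau^0-\chi(y)x_2)/(1-\chi(y)^2)^{1/2}$. For a signal supported at $y_1,\dots,y_m$, there are coefficients $b_j$ such that

$$(1-\chi^2)^{1/2}V=U-B\chi,\qquad U(y)=\sum_jb_je^{-|y-y_j|},\qquad B=\sum_jb_j\chi(y_j).$$

We may assume $\sup|V|=1$.

To bound $B$, convolve the indicator of $\bigcup_j[y_j-1,y_j+1]$ with a fixed smooth density supported in $[-1,1]$. Multiply by $\chi$ and call the result $\xi$. Then $\xi(y_j)=\chi(y_j)$, the support of $\xi$ has length at most $4m$, and $|\xi|+|\xi''|\le C\epsilon$. Since $\frac12e^{-|y|}$ is the Green function of $1-d^2/dy^2$,

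$$|B|=\tfrac12\Big|\int U(\xi-\xi'')\,dy\Big|\le Cm\epsilon\sup|U|.$$

Also $\sup|U|\le1+|B|\epsilon$. So $|B|\le2Cm\epsilon$ once $m\epsilon^2$ is small.

The function $V$ is continuous and vanishes at $y=\pm\infty$, so $|V|$ attains its maximum. Suppose it does so at $y^*\notin\{y_1,\dots,y_m\}$, say with $V(y^*)=1$. The nonnegative function $(1-\chi^2)^{1/2}-U+B\chi$ vanishes at $y^*$, so its second derivative there is nonnegative. But $U''(y^*)=U(y^*)=1+O(m\epsilon^2)$, and this second derivative equals $-1+O(m\epsilon^2)$. The constants are absolute, so this is a contradiction when $m\epsilon^2$ is small. ■

The remaining proofs use the notation of Section 5. For $\mathcal B\subset\{1,\dots,n\}$, project the vectors $e_k$, $k\in\mathcal B$, off the span of the other coordinate vectors. The Gram matrix of the residuals is a Schur complement of $K$. It equals $\Omega_{\mathcal B}^{-1}$, where $\Omega_{\mathcal B}=(\omega(k-l))_{k,l\in\mathcal B}$. In particular,

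$$\operatorname{dist}^2\big(e_k,\ \operatorname{span}\{e_t:|t-k|\ge l\}\big)=J(l)\quad\text{if }l\le k\le T-l.\tag{A.12}$$

The Cauchy–Schwarz inequality also gives

$$J(l)\ge\frac{y_0^2}{\operatorname{Var}\{\sum_ty_t(X_{t+1}-X_t)\}}\tag{A.13}$$

for every nonzero sequence $y$ supported on $|t|<l$.

**Proof of Lemma 6.** In (A.13) take $y_t=\sum_{j=|t|+1}^l(2j-1)^{-1}$. Then $y_0\ge\frac12\log(2l+1)$, and

$$\sum_ty_t(X_{t+1}-X_t)=\sum_{j=1}^l\frac{X_j-X_{1-j}}{2j-1}.$$

The transfer function of this filter has modulus

$$2\,\Big|\sum_{j=1}^l\frac{\sin\{(2j-1)\lambda/2\}}{2j-1}\Big|.$$

These are the partial Fourier sums of a square wave, which are bounded uniformly in $l$ and $\lambda$. The spectral measure of $X_t$ has mass $\gamma(0)$, so the variance is at most $C\gamma(0)$. ■

To prove Proposition 5 we must compare windows of different lengths.

**LEMMA 7.** *Let $X_t$ be weakly stationary with $\gamma(1)<\gamma(0)$, and let (6) hold. Let $r$ and $N$ be positive integers. If $\mathcal B$ is an interval of fewer than $rN$ integers and $k\in\mathcal B$, then $(\Omega_{\mathcal B}^{-1})_{kk}\le r2^rJ(N)$.*

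**Proof.** By the last part of the proof of Proposition 4, the numbers $-\omega(h)/\omega(0)$, $h\ne0$, form a symmetric probability distribution. Consider the random walk with these steps. It leaves every finite interval almost surely, and $\Omega_{\mathcal B}=\omega(0)(I-P_{\mathcal B})$, where $P_{\mathcal B}$ is its transition matrix restricted to $\mathcal B$. So $\Omega_{\mathcal B}$ is invertible, and $\omega(0)(\Omega_{\mathcal B}^{-1})_{st}$ is the expected number of visits to $t$, starting from $s$, before leaving $\mathcal B$.

This matrix is symmetric. By the strong Markov property, no entry exceeds the diagonal entry in its column. Hence a walk started at the center of $(-N,N)$ visits any given point at most $\omega(0)J(N)$ times on average before it leaves that interval.

Start the walk at $k$ and divide it into stages. A stage ends when the walk is first at distance at least $N$ from where the stage began. Given the past, each stage contributes at most $\omega(0)J(N)$ expected visits to $k$. The displacements over the stages are independent and symmetric, and $r$ consecutive positive ones take the walk out of $\mathcal B$. So the expected number of stages begun before the exit is at most $r2^r$. Multiplying the two bounds proves the lemma. ■

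**Proof of Proposition 5.** The proof of Lemma 7 shows that B1 holds. Let $N=\lceil\eta T\rceil$, $r=\lceil2/\eta\rceil$, and $R=r2^r$. Note that $m\le1/\eta$. Abbreviate $w_{k_j^0}$ to $w_{(j)}$. By (A.12) and Lemma 7,

$$J(N)\le w_{(j)}^2\le RJ(N),\qquad J(l)\le RJ(\min(l,N))\quad(l\le T).\tag{A.14}$$

Assume $V_T(k_i^0)>0$, changing the sign of $Y$ if necessary. The true dates are at least $N$ apart, so (A.12) gives

$$\|f\|^2\ge\delta_j^2J(N)\ge\delta_j^2w_{(j)}^2/R\quad\text{for each }j.$$

Together with (12), this yields

$$\|f\|^2=\sum_j\delta_jw_{(j)}V_T(k_j^0)\le mR^{1/2}\|f\|\,V_T(k_i^0).$$

Thus $V_T(k_i^0)\ge|\delta_i|w_{(i)}/(mR)$, and the margin in Lemma 2 satisfies $\Delta\ge\theta|\delta_i|w_{(i)}/(mR)$.

Take $k$ with $|k-k_i^0|=l$, and let $v=u_{k_i^0}-\sigma u_k$ with $\sigma=\pm1$. By (A.12) and (A.14),

$$\|v\|^2\ge\frac{J(\min(l,N))}{w_{(i)}^2}\ge\frac{J(l)}{Rw_{(i)}^2}.$$

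Proposition 4 shows that the $u_k$ satisfy P($m$). By Lemma 2, the Gaussian variable $\langle Z,v\rangle$ has mean at least $\Delta\|v\|^2/4$. Its variance is $\|v\|^2$. Therefore

$$P(\langle Z,v\rangle\le0)\le\exp\Big(-\frac{\Delta^2\|v\|^2}{32}\Big)\le\exp\Big(-\frac{\theta^2\delta_i^2J(l)}{32m^2R^3}\Big).$$

If $\hat k=k$, then $\langle Z,v\rangle\le0$ for one of the two signs. Summing over the two signs and the at most two values of $k$ proves the proposition.

For the remark that follows the proposition, (A.12) and (A.14) give $\langle u_{k_i^0},u_{k_j^0}\rangle^2\le1-1/R$ and $w_{(j)}^2\le Rw_{(i)}^2$ for $j\ne i$. Hence (12) holds, with $\theta$ depending only on $\eta$, once $\max_{j\ne i}|\delta_j/\delta_i|$ is small enough. ■

**Proof of Proposition 6.** Put $b=1-2d\in(1,2)$. The function $\phi$ of Lemma 5 lies between two positive multiples of $|\lambda|^{1+b}$. That lemma gives, for $0\le k,l\le n$ and with $e_0$ of zero norm,

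$$\|e_k-e_l\|^2\le C\int_{\mathbb R}\frac{|1-e^{i(k-l)\lambda}|^2}{|\lambda|^{1+b}}\,d\lambda\le C|k-l|^b.$$

In (A.13) take $y_t=\max(1-|t|/l,0)$. Since $|\hat y(\lambda)|\le\min\{l,\pi^2/(l\lambda^2)\}$, the variance is at most $Cl^{-b}$. So $J(l)\ge cl^b$.

Combining these bounds with (A.12), we have, for large $T$ and $[T/4]\le k,l\le[3T/4]$,

$$cT^b\le w_k^2\le CT^b,\qquad\|u_k-u_l\|^2\le C\Big(\frac{|k-l|}T\Big)^b,\qquad\|u_{[T/3]}-u_{[2T/3]}\|^2\ge c.$$

By the Arzelà–Ascoli theorem, $\langle u_{[T\tau]},u_{[T\tau']}\rangle$ converges along a subsequence, uniformly on $[1/4,3/4]^2$, to a continuous correlation function $\rho$. The function $D=2(1-\rho)$ satisfies $D(\tau,\tau')\le C|\tau-\tau'|^b$ and $D(1/3,2/3)>0$. By Lemma 3(b), it violates the triangle inequality on $[1/3,2/3]$. So there are points $\tau_1,\tau_2,\tau^*$ in that interval with

$$\rho(\tau_1,\tau^*)+\rho(\tau_2,\tau^*)>1+\rho(\tau_1,\tau_2).$$

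This inequality forces $|\rho(\tau_1,\tau_2)|<1$, and we may label the points so that $\tau_1<\tau_2$. For small $\alpha>0$, the function $V=(1+\alpha)\rho(\tau_1,\cdot)+\rho(\tau_2,\cdot)$ then satisfies

$$V(\tau^*)>V(\tau_1)>|V(\tau_2)|.$$

Pass to a further subsequence on which $T^{-b/2}w_{[T\tau_j]}\to\bar w_j>0$ for $j=1,2$. Take $\delta_1=(1+\alpha)/\bar w_1$ and $\delta_2=1/\bar w_2$. Along this subsequence, $T^{-b/2}V_T([T\tau])\to V(\tau)$ uniformly on $[1/4,3/4]$. In particular, (12) eventually holds with a fixed $\theta>0$.

Each $\langle Z-f,u_k\rangle$ has mean zero and variance 1. Their maximum in absolute value is therefore $O_p(T^{1/2})=o_p(T^{b/2})$. Choose $\epsilon<1/12$ so that the maximum of $|V|$ within $\epsilon$ of $\tau_1$ or $\tau_2$ is below $V(\tau^*)$. With probability tending to 1 along the subsequence, the date $[T\tau^*]$ beats every date in these two neighborhoods. This is (3). ■
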